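\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}}
\newcommand{\LOCAL}{\ensuremath{\mathsf{LOCAL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Bit Complexity of Superfast Coloring\\ with Known Neighbor Identifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halld\'orsson and Nolin showed that high-degree graphs can be $(1+\epsilon)\Delta$-colored in $O(\log^* n)$ rounds with messages of $O(\log n)$ bits. We study how far this communication can be reduced when nodes know the identifiers of their neighbors and have only private randomness.

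Let $\Delta\ge\log^{10}n$ and $(1+\epsilon)\Delta\le K\le\Delta\log n$. We prove that a $K$-coloring algorithm running in at most $\frac1{20}\log_\Delta n$ rounds must send $\log(\Delta\log n/K)-O(\log\log\Delta)$ bits over some edge, even on forests. We also give an $O(\log^* n)$-round algorithm that sends a total of $\log(\Delta\log n/K)+O(\log^* n)$ bits over each edge. For polylogarithmic degrees in this range, superfast $(1+\epsilon)\Delta$-coloring therefore costs $(1\pm o(1))\log\log n$ bits per edge. With shared randomness, $O(\log^* n)$ bits suffice. The lower bound obtains its hard identifiers from Brouwer's fixed point theorem and the Welch bound.
\end{abstract}

\section{Introduction}

A \CONGEST{} algorithm may put $O(\log n)$ bits on every edge in every round. This figure is a convention, chosen so that an identifier fits in a message, and a given problem may need much less. Once a problem has been solved as quickly in \CONGEST{} as in \LOCAL{}, one can ask how narrow the links can become before the running time suffers.

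We consider this question for coloring an $n$-node graph of maximum degree $\Delta$ with $(1+\epsilon)\Delta$ colors. When $\Delta$ is somewhat larger than $\log n$, the multi-trial method of Schneider and Wattenhofer~\cite{SW10} does this in $O(\log^* n)$ rounds, by letting a node try up to $\Theta(\log n)$ colors at once. Listing these colors takes $\Theta(\log n\log\Delta)$ bits. Halld\'orsson and Nolin~\cite{HN21} noted that shared randomness would make the list cheap to describe. They then replaced the shared randomness by \emph{representative sets}, in the spirit of Newman's theorem~\cite{New91}, and brought the messages down to $O(\log n)$ bits.

If a node knows nothing about its neighbors, about $\log(n/\Delta)$ bits per edge are needed just to break the symmetry between the two ends of an edge (Section~\ref{sec:tools}). That cost is unrelated to color sampling, and it disappears once neighbors know each other's identifiers. We assume throughout that they do, which is the standard $\mathrm{KT}_1$ assumption. With shared randomness, messages of constant size then suffice. What is left to determine is the price of doing without shared randomness.

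We show that this price is about $\log\log n$ bits per edge at polylogarithmic degrees. More generally, let $\Delta\ge\log^{10}n$ and $(1+\epsilon)\Delta\le K\le\Delta\log n$, and let $b$ count the bits that cross an edge during the entire execution.

Our main result, Theorem~\ref{thm:lower}, is that every private-coin $K$-coloring algorithm with at most $\frac1{20}\log_\Delta n$ rounds has
\[
 b\ \ge\ \log\frac{\Delta\log n}{K}-2\log\log\Delta-O(1).
\]
The bound holds on forests and for success probability $1/2$. It makes no assumption on how the algorithm chooses its colors.

Theorem~\ref{thm:upper} complements it with a private-coin algorithm that runs in $O(\log^* n)$ rounds and has
\[
 b\ \le\ \log\frac{\Delta\log n}{K}+O(\log^* n).
\]
Up to the error terms, each further bit halves the number of colors. For $K=(1+\epsilon)\Delta$ and $\log^{10}n\le\Delta\le2^{(\log n)^{o(1)}}$, the two bounds agree in the leading constant. The communication is exponentially smaller than in~\cite{HN21}, although the vertex coloring algorithm there handles somewhat lower degrees and does not use neighbor identifiers.

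It follows that for $\log^{10}n\le\Delta\le2^{\log^{0.49}n}$, the smallest message size that permits $(1+\epsilon)\Delta$-coloring in $O(\log^* n)$ rounds is $\Theta(\log\log n/\log^* n)$. Our lower bound is vacuous for $\Delta\ge2^{\sqrt{\log n}}$. Some upper limit on the degree is needed: for $\Delta=n^{\Omega(1)}$ we compute an $O(\Delta)$-coloring in $O(\log^* n)$ rounds with messages of constant size.

\subsection{Related Work}

The sampling technique of~\cite{HN21} was extended to list coloring by Halld\'orsson, Nolin and Tonoyan~\cite{HNT22}. Flin et al.~\cite{FGHKN23} used it for $(\Delta+1)$-coloring with broadcasts. These algorithms all send messages of $\Theta(\log n)$ bits. A recent algorithm~\cite{NL26} makes the total communication in the network nearly linear, which is a different measure from the load on the busiest edge.

The number of bits per edge has mostly been studied in anonymous networks. Kothapalli et al.~\cite{KSOS06} showed that coloring a cycle with constantly many colors takes $\Omega(\log n)$ one-bit rounds, and $\Theta(\sqrt{\log n})$ if the edges are oriented. M\'etivier et al.~\cite{MRSZ10} color general graphs with $O(\log n)$ bits per edge. Schneider and Wattenhofer~\cite{SW11} study trade-offs between bits, messages and time. With known neighbor identifiers, Barenboim, Elkin and Goldenberg~\cite{BEG18} compute an $O(\Delta)$-edge coloring with $O(\Delta+\log\log n)$ bits per edge. We know of no earlier $O(\log^* n)$-round algorithm that $O(\Delta)$-colors high-degree graphs with private randomness and $o(\log n)$ bits per edge.

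For rounds, Balliu et al.~\cite{BBD26} recently proved a randomized \LOCAL{} lower bound of $\Omega(\min\{\log\Delta/\log\log\Delta,\log_\Delta\log n\})$ for $O(\Delta)$-coloring. This is constant once $\Delta\ge\log n$, and no \LOCAL{} lower bound can exceed $O(\log^* n)$ in our range of degrees. Shared randomness is known to save rounds for specially constructed locally checkable problems~\cite{BGK25}. Our separation concerns bits, and holds for ordinary coloring.

Several of our ingredients are borrowed. Color lists that depend on the identifier and have small intersections go back to Linial~\cite{Lin92}; see also the designs of Nisan and Wigderson~\cite{NW94}. Barenboim~\cite{Bar16} and Maus~\cite{Mau21} try colors from such lists deterministically. Our schedule of trials follows~\cite{SW10}. In the lower bound, the use of Hellinger distance on transcripts comes from information complexity~\cite{BJKS04}. The inequality for almost orthogonal vectors is Welch's~\cite{Wel74}, and its rank proof also underlies a bound of Alon~\cite{Alo03}. Restricting which identifiers may be adjacent is the idea behind ID graphs~\cite{BCG22}. Our weighted ID graph differs from those in that it depends on the algorithm, through a fixed point.

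\section{Intuition and preliminaries}

We first describe both arguments informally. The same quantity governs each of them: the overlap between the colors that two adjacent identifiers might choose.

\subsection{Trying colors without naming them}

Give each identifier a public list of $\ell$ colors out of $K$, and let nodes try only colors from their own lists. If two lists share at most $\lambda$ colors, then only these colors need to be discussed on the edge between their owners. Random lists with $\ell\approx\sqrt{\lambda K}$ have all their intersections close to the average once $\lambda\approx\log n$. A trial then succeeds about as often as a fully random color would.

A given trial is very unlikely to fall in a given intersection. Hence a typical edge is concerned with at most one trial during the whole execution, and that trial can be named in $\log\lambda\approx\log\log n$ bits. The few edges concerned with several trials can afford to forbid their entire intersection.

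\subsection{Why the lists must overlap}

An arbitrary algorithm has no lists, but a node with identifier $x$ has some distribution $q_x$ on its output. The vectors $\sqrt{q_x}$ are $n$ unit vectors in $\mathbb R^K$. Among so many vectors, many pairs have squared inner product at least about $(\log_K n)/K$, and we place such pairs on the edges of a tree.

The two ends of an edge must then remove their overlap by communicating. A color carries only $\log K$ bits of entropy, so a typical neighbor can have only about $(\log K)/\Delta$ bits of influence on it. We show that $b$ bits of communication amplify this influence by a factor $O(2^b)$ at most. Comparing the two quantities gives the bound.

This plan is circular, since nodes see the identifiers around them and so $q_x$ depends on which pairs we make adjacent. A fixed point resolves the circularity. With shared randomness, the vectors would also depend on a string drawn after the identifiers are placed, and the argument would fail, as it must.

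\subsection{Tools and notation}\label{sec:tools}

Nodes have distinct identifiers from $[N]=\{1,\dots,N\}$, where $n\le N\le n^{O(1)}$. Each node knows $n$, $N$, $\Delta$, its own identifier and those of its neighbors, and has a private random tape. Local computation is free. As in a two-party protocol, the length of a message must be determined by the round number, the two identifiers, and the messages on that edge in earlier rounds. The \emph{bit complexity} is the largest total length of the messages on one edge, in both directions. An $r$-round algorithm whose messages have any length up to $B$, including silence, fits this format with bit complexity $2r(B+1)$.

Logarithms are binary, except that entropy $H$, mutual information $I$ and divergence $\KL$ are measured in nats. We fix a constant $\epsilon\in(0,1]$ and take $n$ sufficiently large. An event holds w.h.p.\ if it has probability at least $1-n^{-c}$, for a constant $c$ of our choice.

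For a distribution $p$ on $[K]$, let $\sqrt p$ be the unit vector with entries $\sqrt{p(a)}$. We use two standard inequalities:
\begin{align}
 \|\sqrt p-\sqrt q\|^2&\le\KL(p\,\|\,q),\label{eq:hell}\\
 \sum_j I(A;M_j\mid V)&\le I(A;M_1,\dots,M_k\mid V)
 \quad\text{if the $M_j$ are independent given $V$.}\label{eq:super}
\end{align}

\begin{lemma}[Chernoff bounds, see~\cite{DR98}]\label{lem:chernoff}
Let $Z$ be a sum of independent or negatively associated variables with values in $[0,1]$, and let $0<\gamma\le1$. If $\E Z\le\mu$, then $\Pr[Z\ge(1+\gamma)\mu]\le e^{-\gamma^2\mu/3}$. If $\E Z\ge\mu$, then $\Pr[Z\le(1-\gamma)\mu]\le e^{-\gamma^2\mu/2}$.
\end{lemma}

When balls are placed in bins independently, each with its own distribution, the indicators of the events ``ball $j$ lands in bin $a$'' are negatively associated. So are nondecreasing functions of disjoint sets of these indicators~\cite{DR98}.

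Finally, we recall the folklore reason for assuming known neighbor identifiers. Without them, give the two ends of an isolated edge independent random identifiers from $[n^3]$. Let $P(\sigma,a)$ be the probability that a node whose messages are echoed back to it sends the sequence $\sigma$ and outputs $a$. The two ends then output the same color with probability at least $\sum P(\sigma,a)^2\ge2^{-b}/K$. Taking $\Omega(n)$ disjoint edges forces $b\ge\log(n/K)-O(1)$.

\section{The lower bound}

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large and $3\le\Delta\le K$. Consider a private-coin algorithm with bit complexity $b$ and $r\le\frac1{20}\log_\Delta n$ rounds. Suppose that on every $n$-node forest of maximum degree $\Delta$ with identifiers $[n]$, it outputs a proper $K$-coloring with probability at least $1/2$. Then
\[
 2^b\ \ge\ \frac{\Delta}{2000\log K}\cdot\min\Big\{1,\ \frac{\log n}{K\log K}\Big\}.
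\]
\end{theorem}

We first run the algorithm, with its parameters unchanged, on the infinite $\Delta$-regular tree. Let $\mathcal H$ be the set of symmetric probability distributions $h$ on $[n]^2$ such that $h(x,x)\ge n^{-2}$ for all $x$. Write $h(x)=\sum_y h(x,y)$. Given $h\in\mathcal H$, a root receives identifier $x$ with probability $h(x)$. Each child of a node with identifier $x$ independently receives $y$ with probability $h(x,y)/h(x)$. Every node numbers its ports uniformly at random, and we regard this numbering as part of its tape. Since $h$ is symmetric, the resulting distribution is invariant under all automorphisms of the tree.

Identifiers can repeat in this experiment, so we extend the algorithm. An edge between equal identifiers carries no bits. Whenever its behavior is undefined, a node sends zeros of the prescribed length and outputs color~$1$. Every node $v$ then outputs a color $c_v\in[K]$.

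Fix an edge $uv$, and let $X$ and $Y$ be the identifiers of $v$ and $u$, so that $(X,Y)\sim h$. Let $q^h_x$ be the distribution of a node's color given that its identifier is $x$. Define the \emph{overlap} of two identifiers and the \emph{conflict probability} by
\[
 \beta_h(x,y)=\Big\langle\sqrt{q^h_x},\sqrt{q^h_y}\Big\rangle\in[0,1],
 \qquad \rho_h=\Pr[c_u=c_v].
\]
Let $M_t^{u\to v}$ be the message from $u$ to $v$ in round $t$. Let $V_t$ be the view of $v$ before round $t$: its identifier and tape, the identifier of each neighbor, and the messages received from each neighbor so far. We begin by bounding the influence of one neighbor.

\begin{lemma}\label{lem:influence}
For every $h\in\mathcal H$,
\[
 I(c_v;Y\mid X)+\sum_{t=1}^r I(c_v;M_t^{u\to v}\mid V_t)\ \le\ \frac{\ln K}{\Delta}.
\]
\end{lemma}

\begin{proof}
Given $X$, the identifiers of the $\Delta$ neighbors of $v$ are independent. By~\eqref{eq:super} and the symmetry among the neighbors,
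\[
 \Delta\cdot I(c_v;Y\mid X)\le H(c_v\mid X)-H(c_v\mid V_1).
\]
Given $V_1$, the identifiers and tapes in the $\Delta$ branches at $v$ are independent from branch to branch. A value of $V_t$ determines everything that $v$ has sent. Conditioning on it therefore imposes a separate condition on each branch, namely that the branch gives the recorded answers to those messages. The branches are thus independent given $V_t$, and so are the messages that $v$ receives in round $t$. By~\eqref{eq:super} and symmetry again,
\[
 \Delta\cdot I(c_v;M_t^{u\to v}\mid V_t)\le H(c_v\mid V_t)-H(c_v\mid V_{t+1}).
\]
The right-hand sides telescope to at most $H(c_v\mid X)\le\ln K$.
\end{proof}

The next lemma is the core of the proof. A bit may reveal a lot about the color of its sender, and we use a potential that cannot decrease for this reason. It decreases only when a bit affects the color of the receiver.

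\begin{lemma}\label{lem:overlap}
For every $h\in\mathcal H$,
\[
 \sqrt{\E\,\beta_h(X,Y)^2}\ \le\ 2^{b/2}\Big(\sqrt{K\rho_h}+4\sqrt{(\ln K)/\Delta}\Big).
\]
\end{lemma}

\begin{proof}
Condition on $(X,Y)=(x,y)$. The identifiers and tapes on the two sides of $uv$ are now independent, and the two sides execute a two-party protocol over this edge. Every partial transcript is a rectangle, so the sides stay independent when we condition on it.

Write the transcript as a bit string, round by round, with the message of $v$ before that of $u$. Its prefixes of positive probability form a binary tree of depth at most $b$, and each prefix determines who sends the next bit. Let $P(\pi)$ be the probability of the prefix $\pi$. Let $f^v_\pi$ and $f^u_\pi$ be the square roots of the distributions of $c_v$ and $c_u$ given $\pi$, and put
\[
 \phi(\pi)=\sqrt{P(\pi)}\,\ip{f^v_\pi}{f^u_\pi}.
\]

Suppose that $v$ sends the bit after $\pi$, and let $\pi'$ range over the children of $\pi$. For each color $a$ we have $P(\pi)f^v_\pi(a)^2=\sum_{\pi'}P(\pi')f^v_{\pi'}(a)^2$. Taking square roots gives $\sqrt{P(\pi)}f^v_\pi\le\sum_{\pi'}\sqrt{P(\pi')}f^v_{\pi'}$ in every coordinate. All the vectors $f$ are nonnegative unit vectors, so
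\[
 \phi(\pi)\le\sum_{\pi'}\sqrt{P(\pi')}\,\ip{f^v_{\pi'}}{f^u_\pi}
 \le\sum_{\pi'}\Big(\phi(\pi')+\sqrt{P(\pi')}\,d(\pi')\Big),
\]
where $d(\pi')=\|f^u_{\pi'}-f^u_\pi\|$ is the movement of the receiver's vector. When $u$ sends the bit, the same holds with $d(\pi')=\|f^v_{\pi'}-f^v_\pi\|$. Applying this from the empty prefix $\varnothing$ down to the leaves gives
\begin{equation}\label{eq:tree}
 \ip{f^v_\varnothing}{f^u_\varnothing}\le
 \sum_{\pi\text{ leaf}}\phi(\pi)+\sum_{\pi\ne\varnothing}\sqrt{P(\pi)}\,d(\pi).
\end{equation}

At a leaf, each color is a function of its own side, so $c_u$ and $c_v$ are independent. Cauchy--Schwarz gives $\ip{f^v_\pi}{f^u_\pi}^2\le K\Pr[c_u=c_v\mid x,y,\pi]$. There are at most $2^b$ leaves and at most $2^{b+1}$ prefixes. Applying Cauchy--Schwarz to each sum in~\eqref{eq:tree} now yields
\begin{equation}\label{eq:pair}
 \ip{f^v_\varnothing}{f^u_\varnothing}\le
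 \sqrt{2^bK\Pr[c_u=c_v\mid x,y]}+\sqrt{2^{b+1}J(x,y)},
 \qquad J(x,y)=\sum_{\pi\ne\varnothing}P(\pi)d(\pi)^2.
\end{equation}

We next average $J$ over the identifiers. Let $C$ consist of $X$, $Y$ and the part of the transcript that precedes $M=M_t^{u\to v}$. By~\eqref{eq:hell} and the chain rule, the bits of $M$ contribute at most $I(c_v;M\mid C)$ to $\E J$. The view $V_t$ determines $C$. Given $C$, the variables $V_t$ and $M$ depend on opposite sides of the edge, so they are independent. Hence
\[
 I(c_v;M\mid C)\le I(c_v,V_t;M\mid C)=I(c_v;M\mid V_t).
\]
The same reasoning applies to the messages received by $u$. Lemma~\ref{lem:influence}, used at both endpoints, gives $\E J\le2(\ln K)/\Delta$.

It remains to account for the effect of the neighbor's identifier. We have
\[
 \beta_h(x,y)\le\ip{f^v_\varnothing}{f^u_\varnothing}
 +\Big\|f^v_\varnothing-\sqrt{q^h_x}\Big\|+\Big\|f^u_\varnothing-\sqrt{q^h_y}\Big\|.
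\]
By~\eqref{eq:hell} and symmetry, each of the two norms has mean square at most $I(c_v;Y\mid X)\le(\ln K)/\Delta$. Combining this with~\eqref{eq:pair} by the triangle inequality in $L^2(h)$,
\[
 \sqrt{\E\,\beta_h(X,Y)^2}\le\sqrt{2^bK\rho_h}+2\sqrt{2^b(\ln K)/\Delta}+2\sqrt{(\ln K)/\Delta}.\qedhere
\]
\end{proof}

We now find a distribution $h$ under which adjacent identifiers have a large overlap, although no pair of identifiers is likely.

\begin{lemma}\label{lem:fixed}
For every integer $s\ge1$, there is an $h\in\mathcal H$ such that $h(x,y)\le K^s/n^2$ for all $x,y$, and
\[
 \E_{(X,Y)\sim h}\,\beta_h(X,Y)^2\ \ge\ \frac{s}{e(K+s)}.
\]
\end{lemma}

\begin{proof}
For $h\in\mathcal H$, define
\[
 Z_h=\sum_{x,y}\beta_h(x,y)^{2s},\qquad
 \Gamma(h)(x,y)=\frac{\beta_h(x,y)^{2s}}{Z_h}.
\]
Since $\beta_h(x,x)=1$ and $n\le Z_h\le n^2$, we have $\Gamma(h)\in\mathcal H$. The color of a node depends only on its ball of radius $r+1$, so each entry of $q^h_x$ is a polynomial in the transition probabilities $h(y,z)/h(y)$. The denominators are at least $n^{-2}$, and hence $\Gamma$ is continuous. The set $\mathcal H$ is nonempty, compact and convex. By Brouwer's theorem, there is an $h$ with $\Gamma(h)=h$.

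For this $h$, the matrix with entries $\beta_h(x,y)^s$ is the Gram matrix of the unit vectors $(\sqrt{q^h_x})^{\otimes s}$. These are symmetric tensors, so the matrix has rank at most $R=\binom{K+s-1}{s}$. Its trace is $n$, and the sum of its squared eigenvalues is $Z_h$. Cauchy--Schwarz gives the Welch bound $Z_h\ge n^2/R$. In particular, $h(x,y)\le R/n^2\le K^s/n^2$.

Let $\E_0$ denote expectation over a uniform pair of identifiers. By the fixed point equation and Jensen's inequality,
\[
 \E_{h}\,\beta_h^2=\frac{\E_0\,\beta_h^{2s+2}}{\E_0\,\beta_h^{2s}}
 \ge\big(\E_0\,\beta_h^{2s}\big)^{1/s}\ge R^{-1/s}\ge\frac{s}{e(K+s)}.\qedhere
\]
\end{proof}

To finish, we transfer the experiment to a finite forest with distinct identifiers.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\log K\le\sqrt{\log n}$, since otherwise the claimed bound is below $1$. Take $h$ from Lemma~\ref{lem:fixed} with
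\[
 s=\Big\lfloor\frac{\log n}{10\log K}\Big\rfloor\ge\frac{\log n}{20\log K}.
\]
Then $h(x,y)\le n^{-1.9}$ and $h(x)\le n^{-0.9}$.

We claim that $\rho_h\le K^{-2}$, and suppose otherwise. The colors $c_u$ and $c_v$ are determined by the subtree of nodes within distance $r+1$ of $\{u,v\}$. Its outermost nodes matter only through their identifiers. Take $2K^2$ independent copies of this subtree. They have at most $8K^2\Delta^{r+1}\le n^{0.1}$ nodes in total. With probability at least $1-e^{-2}$, the central edge of some copy is monochromatic.

Call an identifier $x$ \emph{rare} if $h(x)<n^{-1.2}$. A given node has a rare identifier with probability at most $n^{-0.2}$. Generate each copy from its root outwards. A root, or a child of a node whose identifier is not rare, takes any given identifier with probability at most $n^{-0.7}$. Some identifier is therefore repeated with probability at most
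\[
 n^{0.1}\cdot n^{-0.2}+n^{0.2}\cdot n^{-0.7}=o(1).
\]
By averaging, there is an assignment of distinct identifiers on which the algorithm fails with probability at least $1-e^{-2}-o(1)>1/2$. Giving the unused identifiers to isolated nodes produces a legal input. This contradiction proves the claim.

Since $3\le\Delta\le K$, the claim gives $K\rho_h\le(\ln K)/\Delta$. Lemmas~\ref{lem:overlap} and~\ref{lem:fixed} then imply
\[
 25\cdot2^b\,\frac{\ln K}{\Delta}\ \ge\ \frac{s}{e(K+s)}
 \ \ge\ \frac1{40e}\min\Big\{1,\frac{\log n}{K\log K}\Big\}.
\]
The theorem follows because $1000e\ln2<2000$.
\end{proof}

\section{Color sampling with almost disjoint lists}

Our algorithms replace the common family of representative sets of~\cite{HN21} by one list for each identifier.

\begin{definition}[List family]
An \emph{$(\ell,\lambda)$-family} over $k$ colors assigns a list $S_x\subseteq[k]$ to each $x\in[N]$, so that $|S_x|\ge\ell$ and $|S_x\cap S_y|\le\lambda$ whenever $x\ne y$.
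\end{definition}

\begin{lemma}\label{lem:lists}
For each constant $\delta\in(0,1/2]$ there is an integer $\lambda=\Theta(\log n)$ with the following property. For $\lambda\le k\le n^2$ and $\ell=\sqrt{\lambda k/2}$, there is a $((1-\delta)\ell,\lambda)$-family over $k$ colors. If $\ell\le\Delta$, the family can also be made \emph{balanced}: for every set of at most $\Delta$ identifiers, fewer than $\delta\ell$ colors lie in more than $(1+\delta)\Delta\ell/k$ of their lists.
\end{lemma}

\begin{proof}
Let $\lambda=\lceil24\delta^{-3}\ln(Nn^2)\rceil$. Put each color in each list independently with probability $p=\ell/k$. A list has expected size $\ell\ge\lambda/2$, so it is too short with probability at most $e^{-\delta^2\lambda/4}\le N^{-4}$. An intersection has expected size $\lambda/2$, so it is too large with probability at most $e^{-\lambda/6}\le N^{-4}$.

If balance fails, there are $\Delta$ identifiers and a set $Q$ of $\lceil\delta\ell\rceil\le\Delta$ colors with more than $(1+\delta)\Delta|Q|p$ incidences between them. The expected number of incidences is $\Delta|Q|p\ge\delta\Delta\lambda/2$. For a fixed choice, the probability is thus at most $e^{-\delta^3\Delta\lambda/6}\le(Nn^2)^{-4\Delta}$, and there are at most $(Nk)^\Delta$ choices. The failure probabilities sum to less than $1$.
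\end{proof}

As in~\cite{HN21}, the nodes can agree on a family without communication, by taking the first one found in an exhaustive search. Each node then knows the lists of all its neighbors.

\section{\texorpdfstring{$(1+\epsilon)\Delta$}{(1+epsilon)Delta}-vertex coloring}

\begin{theorem}\label{thm:upper}
Let $\Delta\ge\log^{10}n$ and $(1+\epsilon)\Delta\le K\le\Delta\log n$. There is a private-coin algorithm that $K$-colors every graph of maximum degree at most $\Delta$ w.h.p.\ in $O(\log^* n)$ rounds. Each edge carries one opening message of $\log(\Delta\log n/K)+O(1)$ bits, in one direction. All other messages have $O(1)$ bits.
\end{theorem}

We first describe a procedure that colors a graph of maximum degree $D$ with $O(gD)$ colors. Here $g\in[\lambda]$ is a parameter that trades colors for bits. We then add an initial phase that brings the number of colors down to $(1+\epsilon)\Delta$.

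Let $m_1=4$ and $m_{i+1}=\min\{2^{m_i},\lceil(c+2)\log n\rceil\}$. Let $L\le\log^* n+O(1)$ be the first index at which the cap is reached. Phase $i\in[L]$ has a palette of its own, which carries an $(\ell_i,\lambda)$-family $(S^i_x)$ with
\[
 \ell_i=\sqrt{96g\lambda D/2^i}.
\]

We identify nodes with their identifiers. For an edge $uv$ with $u<v$, let $I^i_{uv}=S^i_u\cap S^i_v$. Both endpoints split this set, in increasing order, into at most $\lceil\lambda/g\rceil$ \emph{buckets} of at most $g$ colors. A phase-$i$ trial of $u$ is \emph{exposed} on this edge if it lies in $I^i_{uv}$. The edge is \emph{spent} in phase $i$ if a trial of $u$ from an earlier phase is exposed on it.

\begin{algorithm}[ht]
\caption{Procedure \textsc{ListTrials}$(D,g)$}
\begin{enumerate}
\item For each phase $i$, each node $v$ draws $m_i$ \emph{trials} independently and uniformly from $S^i_v$.
\item On each edge $uv$ with $u<v$, node $u$ sends the bucket number of its earliest exposed trial, or $1$ if there is none. This is the opening message.
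\item For $i=1,\dots,L$:
 \begin{enumerate}
 \item On each edge $uv$ with $u<v$, node $u$ uses two bits to specify a set $F_{uv}$. The set is empty if $u$ is colored or has no exposed trial in phase $i$. Otherwise, it is the announced bucket if the edge is not spent and exactly one phase-$i$ trial is exposed. In all remaining cases it is $I^i_{uv}$.
 \item Each uncolored node $v$ adopts its first phase-$i$ trial outside $F_v=\bigcup_{u<v}F_{uv}$, if it has one.
 \end{enumerate}
\end{enumerate}
\end{algorithm}

The next lemma allows some edges to be spent at the start, which will account for the initial phase.

\begin{lemma}\label{lem:trials}
Let $\lambda=O(\log n)$ and $D\ge\log^9n$. Suppose that the state before phase $1$ is independent of the trials of phases $1,\dots,L$. Suppose also that in this state the uncolored nodes induce a graph of maximum degree at most $D$, and each node has at most $D/\log^{5/2}n$ spent edges to smaller neighbors. Then \textsc{ListTrials}$(D,g)$ properly colors all these nodes w.h.p.
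\end{lemma}

\begin{proof}
We work in the graph induced by the initially uncolored nodes. If $u$ is uncolored at the start of a phase, then $F_{uv}$ contains every trial of $u$ in that phase that lies in the list of $v$. Different phases use different palettes, so the coloring is always proper.

An opening message is used only in the phase of the trial it describes. The colored nodes and spent edges at the start of phase $i$ therefore depend only on earlier phases, and the trials of phase $i$ are independent of them.

Put $D_i=8D/(2^im_i)$ and $p_i=m_i\lambda/\ell_i$. On a given edge, some phase-$i$ trial is exposed with probability at most $p_i$, and two are exposed with probability at most $p_i^2$. Since $2^L=\log^{o(1)}n$, our assumptions give
\[
 p_i\le\log^{-3+o(1)}n,\qquad
 \ell_i/\lambda\ge\log^{4-o(1)}n,\qquad
 D_i/\lambda\ge D\log^{-2-o(1)}n.
\]
The smaller neighbors of a node draw their trials independently, and $\sum_ip_i\le\log^{-3+o(1)}n$. By Lemma~\ref{lem:chernoff}, w.h.p.\ each node has at most $2D/\log^{5/2}n\le D_i/\lambda$ spent edges to smaller neighbors in every phase $i$.

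We show by induction that w.h.p.\ each node has at most $D_i$ uncolored neighbors at the start of phase $i$. This holds for $D_1=D$. Condition on a history of the earlier phases that satisfies this bound and the bound on spent edges.

Fix a node $v$. The sizes $|F_{uv}|$ are independent over its smaller neighbors $u$ and lie in $[0,\lambda]$. On an edge that is not spent, $\E|F_{uv}|\le gp_i+\lambda p_i^2\le2gp_i$. On a spent edge, $\E|F_{uv}|\le\lambda p_i$. Hence
\[
 \E\sum_{u<v}|F_{uv}|\le D_i\cdot2gp_i+\frac{D_i}{\lambda}\cdot\lambda p_i
 \le3gD_ip_i=\frac{\ell_i}{4}.
\]
By Lemma~\ref{lem:chernoff}, $|F_v|\le\ell_i/2$ except with probability $e^{-\ell_i/(12\lambda)}$.

Now reveal the phase-$i$ trials in increasing order of identifiers. The set $F_v$ is known before the trials of $v$ are revealed. Whatever has been revealed so far, the probability that $|F_v|\le\ell_i/2$ and $v$ stays uncolored is at most $2^{-m_i}$. The number of such nodes $v$ in a given neighborhood is thus dominated by a binomial variable with mean at most $2^{-m_i}D_i$. This mean is at most $D_{i+1}/2$, because $m_i\ge4$ and $m_{i+1}\le2^{m_i}$. As $D_{i+1}\ge\log^7n$, Lemma~\ref{lem:chernoff} completes the induction.

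In phase $L$ we have $2^{-m_L}\le n^{-c-2}$, so w.h.p.\ no node stays uncolored.
\end{proof}

The initial phase colors all but a small fraction of every neighborhood. Let $\eta=\epsilon/1600$ and $\delta=\eta/16$. Choose integer constants $T$ and $T'$ with $e^{-\epsilon^2T/60}\le\eta/8$ and $(1-1/T)^{T'}\le\eta/4$. Let $k_0=\lfloor(1+\epsilon/2)\Delta/T\rfloor$, and take a balanced family $(S^0_x)$ over $k_0$ colors from Lemma~\ref{lem:lists}. Its parameter is $\ell=\sqrt{\lambda k_0/2}=\Theta(\sqrt{\Delta\log n})$. The colors of the initial phase are pairs in $[k_0]\times[T]$, made of a \emph{base} and a \emph{tag}.

\begin{algorithm}[ht]
\caption{Algorithm for $(1+\epsilon)\Delta$-vertex coloring}\label{alg:main}
\begin{enumerate}
\item Each node $v$ draws a base $a_v$ uniformly from $S^0_v$, which counts as its only trial of phase $0$. Run Steps 1 and 2 of \textsc{ListTrials}$(\eta\Delta,1)$, with phase $0$ included.
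\item On each edge, the smaller endpoint says whether its base is exposed. If it is, the opening message identifies it. The larger endpoint replies whether the two bases are equal. Let $G'$ be the graph of edges with equal bases. A node is \emph{heavy} if its degree in $G'$ is at least $T$.
\item Repeat $T'$ times. Each uncolored node that is not heavy proposes a uniform tag in $[T]$. Proposed and adopted tags are sent along $G'$. A node adopts the color $(a_v,\text{tag})$ unless a $G'$-neighbor already holds that tag or a smaller $G'$-neighbor proposes it.
\item Run Step 3 of \textsc{ListTrials}$(\eta\Delta,1)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:initial}
Let $\Delta\ge\log^{10}n$. After Step 3 of Algorithm~\ref{alg:main}, the partial coloring is proper, and w.h.p.\ the hypotheses of Lemma~\ref{lem:trials} hold with $D=\eta\Delta$.
\end{lemma}

\begin{proof}
The adoption rule keeps the coloring proper, and the outcome does not depend on the trials of later phases. A base is exposed on a given edge with probability at most $2\lambda/\ell=O(\log^{-4.5}n)$. The bound on spent edges follows from Lemma~\ref{lem:chernoff}. It remains to bound the number of uncolored neighbors of a node $z$.

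We first show that a node $v$ is heavy with probability at most $\eta/4$. By balance, its base lies in more than $(1+\delta)\Delta\ell/k_0$ lists of its neighbors with probability at most $\delta/(1-\delta)\le\eta/8$. Given any other base, its degree in $G'$ is a sum of independent indicators with mean at most
\[
 \frac{1+\delta}{1-\delta}\cdot\frac{\Delta}{k_0}\le\frac{T}{1+\epsilon/4}.
\]
This degree reaches $T$ with probability at most $e^{-\epsilon^2T/60}\le\eta/8$.

Let $W_a$ be the number of heavy neighbors of $z$ with base $a$, and let $w=4\Delta/\ell$. The number of all neighbors of $z$ with base $a$ has mean at most $w/2$, and $w=\Omega(\log^{4.5}n)$. So w.h.p.\ $W_a\le w$ for every $a$. Each $W_a$ is a nondecreasing function of the indicators of the events $a_v=a$, over all nodes $v$. The variables $\min\{W_a,w\}/w$ are therefore negatively associated. Their sum has mean at most $\eta\Delta/(4w)=\eta\ell/16$, and it exceeds twice this bound with probability at most $e^{-\eta\ell/48}$. Thus $z$ has at most $\eta\Delta/2$ heavy neighbors w.h.p.

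Finally, fix the bases and reveal the tags round by round, in increasing order of identifiers. When its turn comes, a node that is not heavy has fewer than $T$ forbidden tags. It succeeds with probability at least $1/T$, whatever happened before. The set of such nodes left uncolored is thus dominated by a set that contains each node independently with probability $(1-1/T)^{T'}\le\eta/4$. W.h.p.\ at most $\eta\Delta/2$ of them are neighbors of $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:lists} provides an $(\ell_i,\lambda)$-family over $\lceil8\ell_i^2/\lambda\rceil=\lceil768gD/2^i\rceil$ colors, with the same $\lambda=\Theta(\log n)$ in every phase. So \textsc{ListTrials}$(D,g)$ uses at most $800gD$ colors.

If $K\ge800\Delta$, run it with $D=\Delta$ and $g=\min\{\lambda,\lfloor K/(800\Delta)\rfloor\}$. It succeeds w.h.p.\ by Lemma~\ref{lem:trials}. If $K<800\Delta$, run Algorithm~\ref{alg:main}, which has $g=1$. It succeeds w.h.p.\ by Lemmas~\ref{lem:initial} and~\ref{lem:trials}, and it uses at most $k_0T+800\eta\Delta\le(1+\epsilon)\Delta$ colors.

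In both cases the opening message has at most $\log(\lambda/g)+2\le\log(\Delta\log n/K)+O(1)$ bits. It is followed by $L+O(1)$ rounds with messages of constant size.
\end{proof}

\section{Other applications}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
Randomness & Colors & Upper bound & Lower bound\\\hline
private & $(1+\epsilon)\Delta$ & $\log\log n+O(\log^* n)$ & $\log\log n-2\log\log\Delta-O(1)$\\\hline
private & $C\Delta$, $2\le C\le\log n$ & $\log\frac{\log n}{C}+O(\log^* n)$ & $\log\frac{\log n}{C}-2\log\log\Delta-O(1)$\\\hline
private & $O(\Delta\log_\Delta n)$ & $\log\log_\Delta n+O(\log^* n)$ & --\\\hline
shared & $(1+\epsilon)\Delta$ & $O(\log^* n)$ & --\\\hline
\end{tabular}
\caption{Bits per edge for $\Delta\ge\log^{10}n$, with known neighbor identifiers. The upper bounds take $O(\log^* n)$ rounds. The lower bounds hold for algorithms with at most $\frac1{20}\log_\Delta n$ rounds.}
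\label{tab:summary}
\end{table}

Table~\ref{tab:summary} collects our bounds. They also determine the bandwidth at which coloring stops being superfast, and this statement needs no restriction on the number of rounds.

\begin{theorem}\label{thm:bandwidth}
Let $\log^{10}n\le\Delta\le2^{\log^{0.49}n}$, and let messages have at most $B\ge1$ bits. With private randomness, $(1+\epsilon)\Delta$-coloring can be solved w.h.p.\ in $O((\log\log n)/B+\log^* n)$ rounds, and $O(\Delta)$-coloring requires $\Omega((\log\log n)/B)$ rounds. In particular, $(1+\epsilon)\Delta$-coloring is possible in $O(\log^* n)$ rounds if and only if $B=\Omega(\log\log n/\log^* n)$.
\end{theorem}

\begin{proof}
For the upper bound, split the messages of Theorem~\ref{thm:upper} into pieces of $B$ bits. For the lower bound, consider an algorithm with $r$ rounds. If $r>\frac1{20}\log_\Delta n$, then $r=\Omega(\log^{0.51}n)$. Otherwise Theorem~\ref{thm:lower} gives $2r(B+1)\ge0.02\log\log n-O(1)$.
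\end{proof}

With one-bit messages, the complexity in this range is thus $\Theta(\log\log n)$ rounds. Shared randomness removes almost all of it.

\begin{theorem}\label{thm:shared}
For $\Delta\ge\log^{10}n$ and with shared randomness, $(1+\epsilon)\Delta$-coloring can be solved w.h.p.\ in $O(\log^* n)$ rounds of one-bit messages.
\end{theorem}

\begin{proof}
Let each node draw its trials from a part of the shared string reserved for its identifier. Its neighbors can then compute its opening messages themselves. All other messages of Algorithm~\ref{alg:main} have constant size.
\end{proof}

For two players, Newman's theorem removes shared randomness at an additive cost that is logarithmic in the input length. Here the additive cost is $(1\pm o(1))\log\log n$ for $\log^{10}n\le\Delta\le2^{(\log n)^{o(1)}}$, which is the logarithm of the length of an identifier.

Theorem~\ref{thm:lower} also limits two further results of~\cite{HN21}. The first is constant-round coloring with $\Delta\log^{(j)}n$ colors, where $\log^{(j)}$ is the $j$-fold iterated logarithm. For $j\ge2$ and polylogarithmic $\Delta\ge\log n$, this needs $(1-o(1))\log\log n$ bits per edge. The second is superfast distance-2 coloring with $O(\Delta^2)$ colors. Such a coloring is in particular proper, so for $\Delta=\lceil\log^\gamma n\rceil$ with constant $1/2<\gamma<1$ it needs $(1-\gamma-o(1))\log\log n$ bits per edge.

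\section{Explicit lists}

The lists of Lemma~\ref{lem:lists} come from a probabilistic argument. The polynomial construction used by Linial~\cite{Lin92} gives explicit lists. It costs more colors, but it has smaller intersections when the degree is large.

\begin{theorem}\label{thm:explicit}
For $\Delta\ge\log^{10}n$, there is a private-coin algorithm with polynomial local computation that finds an $O(\Delta\log_\Delta n)$-coloring w.h.p.\ in $O(\log^* n)$ rounds, with bit complexity $\log\log_\Delta n+O(\log^* n)$. For $\Delta=n^{\Omega(1)}$, it uses $O(\Delta)$ colors and messages of constant size.
\end{theorem}

\begin{proof}
Run \textsc{ListTrials}$(\Delta,1)$ with $\lambda=\lceil3\log_\Delta N\rceil$. For phase $i$, choose a prime $\kappa_i\in[\ell_i,2\ell_i]$. Since $\kappa_i\ge\Delta^{1/3}$, each identifier can be given its own polynomial of degree at most $\lambda$ over $\mathbb F_{\kappa_i}$. The graphs of these polynomials form an $(\ell_i,\lambda)$-family over $\kappa_i^2$ colors. The total number of colors is $\sum_i\kappa_i^2\le384\lambda\Delta$, and Lemma~\ref{lem:trials} applies.
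\end{proof}

\section{Conclusions}

When neighbor identifiers are known and $\Delta\ge\log^{10}n$, the communication of superfast vertex coloring can be reduced to $\log\log n+O(\log^* n)$ bits per edge. Without shared randomness, this is optimal up to lower-order terms for $\Delta\le2^{(\log n)^{o(1)}}$, and up to a constant factor for $\Delta\le2^{\log^{0.49}n}$.

We have not determined the bit complexity of $(1+\epsilon)\Delta$-coloring for $\Delta\ge2^{\sqrt{\log n}}$. Removing the factor $\ln K$ from Lemma~\ref{lem:overlap} would extend the lower bound into that range. We also leave open whether $O(\log\log n)$ bits per edge suffice for superfast $(\Delta+1)$-coloring, edge coloring or distance-2 coloring.

\end{document}
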